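# A Cube-Root Barrier for Routing and Rebalancing with Admission Control on Asymmetric Road Networks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Rossi, Iglesias, Zhang, and Pavone round fractional routing and rebalancing plans with relative overload $O(\sqrt{\log|\mathcal E|/c})$, where $\mathcal E$ is the set of road links and $c$ is their capacity. They assume that the network is symmetric and that every request is served. The square-root rate survives the removal of either assumption. We show that it does not survive the removal of both. We construct directed networks with uniform capacity, ranging from logarithmic to a small power of $|\mathcal E|$, on which every integral plan either overloads a link or falls short of the fractional number of served requests, by a relative amount $\Omega((\log|\mathcal E|/c)^{1/3})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same barrier holds for efficient algorithms compared with the best integral plan. A randomized algorithm matches the bound up to a constant factor on every directed network whose capacities exceed a constant multiple of $\log|\mathcal E|$.**

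## I. Introduction

An autonomous mobility-on-demand (AMoD) operator must route customers and return empty vehicles to the places where they are needed. Both kinds of trips consume road capacity. Rossi, Iglesias, Zhang, and Pavone [1] compute individual routes by solving a linear program, sampling a path for each customer, and then rebalancing. On a symmetric network whose capacities are at least $c=\Omega(\log|\mathcal E|)$, the relative overload is $O(\sqrt{\log|\mathcal E|/c})$ [1, Theorem 3.3]. Sampling gives the same rate when there are no empty vehicles at all.

The Manhattan experiment in [1] lies outside this guarantee in two ways. The network has one-way streets, and the capacity constraints have to be relaxed to accommodate the demand. An operator who wishes to respect the capacities must instead decline or postpone some requests. This paper determines how accurately plans can be rounded in that setting.

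*Literature review:* For multicommodity flow without rebalancing, the square-root rate comes from Raghavan and Thompson's randomized rounding [3], whether or not requests may be declined. Lower bounds for directed routing, such as [4], [5], therefore cannot go beyond that rate when capacities are large. Zhang, Rossi, and Pavone [2, Theorem 3.5] proved that feasible customer flows can always be rebalanced on capacity-symmetric networks. Demand control under vehicle conservation has also been studied in stochastic models with a finite fleet [6], [7], where the loss has a different source. We know of no earlier result showing that rebalancing changes the rate of rounding.

The closest algorithmic work is by Arora, Frieze, and Kaplan [8] and by Chekuri, Vondrák, and Zenklusen [9]. They obtain concentration for random matchings by cutting long alternating paths and cycles at a small loss. We use the same trade-off between loss and variance, together with bit-by-bit flow rounding [10]. A circulation cannot simply be cut, so we also need a way to close the pieces.

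Our lower bound borrows three tools: steps in convex position that force unique paths [11], [4], random networks analyzed through designated routes [5], and set splitting as a source of discrepancy hardness [12]. Its new ingredient is that vehicle conservation makes a cycle of unit requests behave like one large indivisible request.

*Statement of contributions:* Let $\delta=(\log|\mathcal E|/c)^{1/3}$. We consider general directed networks, with the objective of maximizing the number of served requests. First, we construct instances that force a relative loss or overload of $\Omega(\delta)$ against the linear program, however long the routes are allowed to be (Theorem 3.4). Second, we prove the corresponding hardness of approximation, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 3.5). Third, for $\delta$ below an absolute constant, we attain overload $O(\delta)$ with no loss, or loss $O(\delta)$ with no overload (Theorem 4.2). Measured in vehicles, the worst-case overload needed to match the linear program is thus of order $c^{2/3}\log^{1/3}|\mathcal E|$, throughout the capacity range of Theorem 3.4.

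*Organization:* Section II states the problem and two cases in which the square-root rate persists. Section III proves the lower bounds, Section IV gives the algorithm, and Section V discusses limitations.

## II. Model Description and Problem Formulation

### A. Network flow model

The road network is a loopless directed graph $G(\mathcal V,\mathcal E)$ with positive integer capacities $c(e)$. It is *capacity-symmetric* if incoming and outgoing capacity agree at every node. The symmetric networks of [1] have this property. Each request $m\in\mathcal M$ has unit intensity, an origin $s_m$, and a destination $t_m\ne s_m$.

A *plan* consists of a rebalancing flow $f_R:\mathcal E\to\mathbb R_{\ge0}$ and intensities $x_{m,P}\ge0$ on simple $s_m$–$t_m$ paths. We require that $x_m:=\sum_Px_{m,P}\le1$ and that the *load*

$$h(e)=f_R(e)+\sum_m\sum_{P\ni e}x_{m,P}$$

is a circulation, meaning that it is conserved at every node. The *value* of the plan is $\sum_mx_m$, and its *congestion* is $\max_e h(e)/c(e)$. A plan is *congestion-free* if its congestion is at most one. It is *integral* if all $x_{m,P}$ and $f_R(e)$ are integers.

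### B. Routing and rebalancing with admission control

**Definition 2.1 (Admission problem):** Find a congestion-free integral plan of maximum value. This value is denoted by $\mathrm{OPT}$.

Imposing $x_m=1$ for all $m$ recovers the constraints of the integral problem in [1], with any cycles in customer flows counted as rebalancing. An optimal fractional plan can be computed in polynomial time by linear programming and flow decomposition [15].

**Definition 2.2 (Accuracy):** An integral plan is *$\theta$-accurate for $\Lambda$* if its value is at least $(1-\theta)\Lambda$ and its congestion is at most $1+\theta$.

### C. Two cases with the square-root rate

Put $\Gamma=\ln(4|\mathcal E|)$. We use the following Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables, $\mathbb EX\le c$, and $0<\eta\le1$, then

$$\mathbb P(X\ge\mathbb EX+\eta c)\le e^{-\eta^2c/3}.\tag{1}$$

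The next statement is a routine consequence of [2], [3], included for comparison.

**Proposition 2.3 (Square-root cases):** Let $0<\eta\le1$ and $c(e)\ge3\Gamma/\eta^2$ for all $e$. Consider a congestion-free fractional plan of value $\Lambda$.

(a) If $x_m=1$ for all $m$, then some integral plan serves every request with $h(e)\le(1+\eta)c(e)+1$. No symmetry is needed.

(b) If the network is capacity-symmetric, then $\mathrm{OPT}\ge\lfloor(1-\eta)\Lambda\rfloor$.

*Proof:* (a) Route each $m$ independently, choosing $P$ with probability $x_{m,P}$. By (1), with probability at least $3/4$ no customer load rises by more than $\eta c(e)$. The supplies and demands of $f_R$ are integers, so $f_R$ can be replaced by an integral flow bounded by $\lceil f_R\rceil$.

(b) Serve each $m$ independently, choosing $P$ with probability $(1-\eta)x_{m,P}$. The customer load $f$ satisfies $f\le c$ with probability at least $3/4$. A sum of independent Bernoulli variables reaches the integer part of its mean with probability at least $1/2$ [14]. Choose an outcome with both properties and set $f_R=c-f$. ■

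## III. A Cube-Root Lower Bound

We arrange the requests in cycles of length $K$, called bundles. All requests in a bundle use the same bottleneck links. Serving only part of a bundle forces an extra trip through the network, at a relative cost of order $1/K$. Serving whole bundles changes loads in steps of $K$, which produces relative fluctuations of order $\sqrt{K\log|\mathcal E|/c}$. The two costs agree when $K^3$ is of order $c/\log|\mathcal E|$.

### A. Step One: Set Systems and Random Partitions

Let $\mathcal C$ be a nonempty family of four-element sets with union $U$. A coloring $U\to\{0,1\}$ *halves* a set if exactly two of its elements receive color 1. Call $\mathcal C$ *perfect* if some coloring halves every member. Call it *far* if every coloring fails to halve at least $|\mathcal C|/25$ members.

The five four-element subsets of a five-element set form a far family, since a coloring halves at most three of them. This example suffices for the integrality gap. General families are needed for hardness.

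Fix integers $K\ge1000$ and $\ell\ge1$, and define

$$\theta=\frac1{2000K},\qquad q=\ell K^2,\qquad c=2qK,\qquad p=10^{-\ell},$$

$$\mu=4q^2/p,\qquad n=4\mu|\mathcal C|,\qquad L=8nK/p,\qquad Q=Ln^2+1.$$

The integers $1,\dots,n$ are *labels*. Assign each label a *type* in $U$, so that an element lying in $d$ members of $\mathcal C$ is the type of exactly $\mu d$ labels. A *quadruple* consists of four labels whose types form a member of $\mathcal C$. A *group* is a disjoint union of $q$ quadruples.

The labels can be partitioned into quadruples, $\mu$ for each member of $\mathcal C$. Any $q$ disjoint quadruples extend to such a partition, because $q\le\mu$. Since $q$ divides $\mu$, every group therefore belongs to a partition of the labels into groups.

A *random quadruple* is obtained by choosing a uniform member of $\mathcal C$ and then, independently, a uniform label of each of its four types. Every label is included with probability exactly $4/n$.

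A *random partition* is obtained by drawing $q$ independent random quadruples. If they are disjoint, take a partition into groups in which their union is one group. Otherwise take any partition into groups. The second case has probability at most

$$\binom q2\frac{16}{n}\le\frac p2.\tag{2}$$

### B. Step Two: The Road Network

For each *layer* $j\in\{1,\dots,L\}$ and each $z\in\mathbb Z_Q^2$, create a *cell* $(j,z)$. Give each cell an independent random partition. For every group in that partition, create a directed link with two new end nodes, called a *gate*.

A *bundle* is a pair $b=(z,i)$, where $z\in\mathbb Z_Q^2$ and $i$ is a label. There are $B=nQ^2$ bundles. In layer $j$, bundle $(z,i)$ visits the cell

$$\bigl(j,\ z+j\,(i,i^2)\bigr)$$

and uses the gate whose group contains $i$. Each cell is visited by exactly one bundle of each label, and each gate is used by $4q$ bundles.

For every bundle $b$, add the following.

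1. For each $j<L$, a *connector* link from the head of its gate in layer $j$ to the tail of its gate in layer $j+1$.
2. *Terminal* nodes $v_{b,k}$ for $k\in\mathbb Z_K$. Each has a *departure* link to the tail of the first gate of $b$, and an incoming link from the head of the last gate of $b$.
3. For each $k\in\mathbb Z_K$, a request from $v_{b,k}$ to $v_{b,k+1}$.

Every link has capacity $c$. The *standard route* of a request follows the gates and connectors of its bundle. Let $\Lambda=KB/2$, which is half the number of requests. The parameters give

$$10^\ell\le|\mathcal E|\le\bigl(10^\ell K|\mathcal C|\bigr)^{O(1)},\tag{3}$$

and the instance can be generated in time polynomial in its size.

### C. Analysis of the Construction

**Lemma 3.1 (Congestion-free plans):** For every outcome of the construction, there is a congestion-free fractional plan of value $\Lambda$. If $\mathcal C$ is perfect, there is an integral one.

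*Proof:* The standard routes of one bundle together form a circulation. Serve every request with intensity $1/2$ on its standard route, and set $f_R=0$. Each gate carries $4qK/2=c$, and every other link carries at most $K$.

If a coloring halves all members of $\mathcal C$, fully serve the bundles whose labels have a type of color 1. Exactly half of every group is selected. Hence each gate again carries $c$, every other link carries at most $K$, and the value is $\Lambda$. ■

Given an integral plan, let $y_b\in\{0,1/K,\dots,1\}$ be the fraction of the requests of $b$ that are served on their standard routes. Call $b$ *partial* if $0<y_b<1$.

**Lemma 3.2 (Few bundles are partial):** If a plan is $\theta$-accurate for $\Lambda$, then:

(i) $\frac1B\sum_by_b\ge(1-3\theta)/2$;

(ii) at most $B/1000$ bundles are partial;

(iii) for every gate, the sum of $y_b$ over the bundles using it is at most $2q(1+\theta)$.

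*Proof:* We first show that a nonstandard route uses at least two departure links. Consider a route for a request of $b=(z,i)$ that uses only one. It starts with the first gate of $b$, crosses each layer once, and ends with the last gate of $b$. If its connectors belong to bundles with labels $i_1,\dots,i_{L-1}$, then

$$\sum_{j=1}^{L-1}(i_j,i_j^2)\equiv(L-1)(i,i^2)\pmod Q.$$

All coordinates on both sides lie in $[0,Q)$, so equality holds over the integers. It follows that $\sum_j(i_j-i)^2=0$. Only one connector of label $i$ leaves each cell, so the route is standard.

Put $Y=K\sum_by_b$, and write the total load on departure links as $Y+R$. By conservation, this equals the total load on the $B/(4q)$ gates of the first layer. Therefore

$$Y+R\le(1+\theta)\frac{cB}{4q}=(1+\theta)\Lambda.$$

Every nonstandard route contributes at least two to $R$, so

$$Y+R/2\ge(1-\theta)\Lambda.$$

These inequalities give $R\le4\theta\Lambda=B/1000$ and $Y\ge(1-3\theta)\Lambda$. The latter is (i).

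A partial bundle has a terminal whose arriving request is served on its standard route and whose departing request is not. At least one vehicle enters this terminal, so its departure link has load at least one. None of that load is counted in $Y$. Thus there are at most $R$ partial bundles, which proves (ii).

Finally, bundle $b$ places load at least $Ky_b$ on each of its gates. This gives (iii). ■

**Lemma 3.3 (Whole bundles cannot be balanced):** If $\mathcal C$ is far, then with probability at least $1-e^{-KB}$ no vector $y\in\{0,1/K,\dots,1\}^B$ satisfies (i)–(iii).

*Proof:* For a cell, let $\bar y$ denote the average of $y_b$ over its $n$ bundles. Summing (iii) over the gates of a cell gives

$$\bar y\le(1+\theta)/2\quad\text{in every cell}.\tag{4}$$

Conditions (i), (ii), and (4) do not involve the random partitions. Fix a vector $y$ satisfying them. We bound the probability that it also satisfies (iii).

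*Many cells are typical.* The cells of a layer partition the bundles into equal parts. Over these cells, the quantity $(1+\theta)/2-\bar y$ is nonnegative and has average at most $2\theta$. It therefore exceeds $8\theta$ in at most a quarter of them. By (ii), at most a fifth of them contain more than $n/200$ partial bundles. Hence at least half of all cells are *typical*, meaning that $|\bar y-1/2|\le8\theta$ and at most $n/200$ of their bundles are partial.

*A quadruple has constant variance.* Fix a typical cell, and identify its bundles with their labels. Let $Z\in[0,4]$ be the sum of $y$ over a random quadruple. Then $\mathbb EZ=4\bar y$, so

$$|\mathbb EZ-2|\le32\theta\le1/4.$$

We may generate the quadruple by first choosing an independent uniform label of every type, and then choosing the member of $\mathcal C$. Color a type 1 if its chosen label has $y=1$, and color it 0 otherwise. Because $\mathcal C$ is far, the chosen member is not halved with probability at least $1/25$. The quadruple contains a partial bundle with probability at most $(n/200)(4/n)=1/50$.

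Thus, with probability at least $1/50$, the sum $Z$ is an integer other than 2. Its variance satisfies

$$\sigma^2\ge\frac1{50}\Bigl(\frac34\Bigr)^2>\frac1{100}.$$

*A typical cell may violate (iii).* We use the Berry–Esseen theorem [16]. It states that the distribution function of the standardized sum of $s$ independent copies of $Z$ differs from the standard normal one by at most $\mathbb E|Z-\mathbb EZ|^3/(\sigma^3\sqrt s)$. For $s=K^2$, this error is at most $4/(\sigma K)\le0.04$. A standard normal variable exceeds 1 with probability greater than $0.15$. So a sum of $K^2$ copies exceeds its mean by at least $K/10$ with probability at least $1/10$.

Divide the $q$ quadruples drawn for the cell into $\ell$ blocks of size $K^2$. With probability at least $10^{-\ell}=p$, every block has this excess. The total is then at least

$$q(2-32\theta)+\ell K/10=q(2+168\theta)>2q(1+\theta).$$

By (2), with probability at least $p/2$ this happens and the quadruples are also disjoint. In that event their gate violates (iii).

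*Union bound.* The cells are independent, and at least $LQ^2/2$ of them are typical. Hence $y$ satisfies (iii) with probability at most

$$\exp(-pLQ^2/4)=e^{-2KB}.$$

There are at most $(K+1)^B\le e^{KB}$ vectors $y$. ■

### D. Integrality Gap and Complexity

**Theorem 3.4 (Integrality gap):** For all integers $K\ge1000$ and $\ell\ge\ln K$, there is a directed instance with uniform capacity $c=2\ell K^3$ and $\ln|\mathcal E|=\Theta(\ell)$ with the following property. It has a congestion-free fractional plan of some value $\Lambda$, but no integral plan is $\theta$-accurate for $\Lambda$, where

$$\theta=\frac1{2000K}=\Theta\!\left(\Bigl(\frac{\ln|\mathcal E|}{c}\Bigr)^{1/3}\right).$$

All implied constants are absolute.

*Proof:* Apply the construction to the far family with five members. Lemmas 3.1–3.3 give the statements about plans. Equation (3) and $\ell\ge\ln K$ give $\ln|\mathcal E|=\Theta(\ell)$. Finally, $1/K=(2\ell/c)^{1/3}$. ■

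Fixing $K$ gives $c=\Theta(\log|\mathcal E|)$, while $\ell=\lceil\ln K\rceil$ gives $c=|\mathcal E|^{\Omega(1)}$. On these instances the square-root rate is $\Theta(K^{-3/2})$, so it fails by a factor of order $\sqrt K$.

The same instances limit demand staggering, which [1] proposes as future work. Suppose that every request must be served, but may be assigned to either of two time windows, each with its own stationary plan. Splitting every request equally makes both windows congestion-free. Any integral assignment puts at least $\Lambda$ requests in one window, whose congestion then exceeds $1+\theta$.

A stronger relaxation would not let an efficient algorithm escape the barrier.

**Theorem 3.5 (Hardness):** There are constants $\kappa,\gamma>0$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a plan that is $\kappa(\ln|\mathcal E|/c)^{1/3}$-accurate for $\mathrm{OPT}$ on every directed instance with uniform capacity $c\ge|\mathcal E|^\gamma$.

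*Proof:* Guruswami [13] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish two kinds of families of triples. In the first, some two-coloring leaves no triple monochromatic. In the second, every two-coloring leaves at least a fraction $1/20-\varepsilon$ monochromatic.

Add a separate new element to each triple. Its color can be chosen to halve the enlarged set exactly when the triple is not monochromatic. It is therefore NP-hard to distinguish perfect families from far ones.

Given $\mathcal C$, run the construction with $K=\max(1000,|\mathcal C|)$ and $\ell=\lceil\ln K\rceil$. By (3), the instance has polynomial size. For suitable absolute constants it also satisfies $c\ge|\mathcal E|^\gamma$ and $\kappa(\ln|\mathcal E|/c)^{1/3}\le\theta$.

Run the supposed algorithm, and accept if its output is $\theta$-accurate for $\Lambda$. If $\mathcal C$ is perfect, then $\mathrm{OPT}\ge\Lambda$, so we accept with probability at least $2/3$. If $\mathcal C$ is far, Lemmas 3.2 and 3.3 bound the acceptance probability by $e^{-KB}$. ■

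## IV. A Matching Randomized Algorithm

Throughout this section the network is arbitrary, and $\delta$ is a rational number such that

$$0<\delta\le1/40,\qquad c(e)\ge\Gamma/\delta^3\quad\text{for all }e.\tag{5}$$

The input is a rational fractional plan of value $\Lambda$ and congestion at most $\rho\le1$. We fix one path per request, build up a small reserve of value, and then round the vehicle circulation one binary digit at a time.

### A. Step One: Path Sampling

Discard requests with $x_m=0$. For each remaining $m$, independently choose $P_m=P$ with probability $x_{m,P}/x_m$, and move all of $x_m$ onto $P_m$. The endpoints of the flows do not change, so the load remains a circulation.

By (1) and (5), the congestion is at most $\rho+\delta$ with probability at least $3/4$. Repeat the step until this holds.

### B. Step Two: Building a Reserve

For $\varepsilon\ge0$, define

$$\psi(x)=\sum_m\min(x_m,1-x_m),\qquad\Phi_\varepsilon(x)=\sum_mx_m-\varepsilon\psi(x).$$

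The function $\Phi_\varepsilon$ is convex. Replace $x$ by

$$x'_m=x_m+20\delta\min(x_m,1-x_m).$$

We have $x'_m\le1$ and $x'_m\le(1+20\delta)x_m$. Multiply the load by $1+20\delta$, and treat whatever the customers do not use as rebalancing flow. This is again a plan. Since $\psi(x')\le(1+20\delta)\psi(x)\le2\psi(x)$,

$$\Phi_{10\delta}(x')\ge\Lambda+20\delta\psi(x)-20\delta\psi(x)=\Lambda.\tag{6}$$

### C. Step Three: An Auxiliary Circulation

Represent the plan as a circulation in a multigraph on $\mathcal V$. Request $m$ gives a *request arc* $(s_m,t_m)$ with flow $x'_m$. This arc is said to *load* every link of $P_m$. Each link $e$ gives an *empty arc* parallel to $e$, which has flow $f_R(e)$ and loads only $e$. Several empty arcs per link will be allowed later. Conversely, any nonnegative circulation with request flows at most one defines a plan.

Choose the smallest $J$ with $2^{-J}(|\mathcal M|+1)\le\delta$. Constrain every arc to lie between the downward and upward roundings of its flow to multiples of $2^{-J}$. In $\Phi_{10\delta}$, replace each minimum by a branch that attains it at $x'$. This gives an affine function that is at most $\Phi_{10\delta}$ and agrees with it at $x'$.

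Maximize this affine function over the constrained circulations. By integrality of minimum-cost flows [15], we obtain in polynomial time an optimum whose flows are multiples of $2^{-J}$. By (6), it satisfies $\Phi_{10\delta}\ge\Lambda$. Its congestion is at most

$$(\rho+\delta)(1+20\delta)+\delta\le\rho+23\delta.\tag{7}$$

### D. Step Four: Decomposition into Closed Trails

Suppose all flows are multiples of $u=2^{-j}$, where $j\ge1$. Call an arc *odd* if its flow is an odd multiple of $u$. By conservation, every node meets an even number of odd arcs.

To *release* an odd request $m$, decrease its flow by $u$ and create a new empty arc of flow $u$ for each link of $P_m$. This preserves conservation and all link loads. The request arc becomes even, and the new arcs are odd.

In the following lemma, paths, cycles, and trails in the multigraph ignore arc directions.

**Lemma 4.1 (Trails of low multiplicity):** Suppose there are $N$ odd request arcs, and let $k\ge3$ be an integer. After at most $2N/k$ releases, the odd arcs can be partitioned into closed trails, each containing at most $k+2$ arcs that load any given link. This takes polynomial time.

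*Proof:* Maintain the set $O$ of odd arcs not yet assigned to a trail. All degrees in $O$ will remain even. While $O$ is nonempty, find a simple cycle in it.

Suppose first that every link is loaded by fewer than $k$ request arcs of the cycle. A simple cycle contains at most two parallel arcs, so it meets the required bound. Output it and delete it from $O$.

Otherwise, choose a shortest run of consecutive arcs of the cycle that contains $k$ request arcs loading a common link $e$. Its first and last arcs are among these $k$. Let them correspond to requests $m$ and $m'$. The arcs strictly between them form a simple path $W$. By minimality, at most $k-1$ request arcs of $W$ load any given link. Since $W$ is simple, at most one of its empty arcs does so.

Release $m$ and $m'$, and replace their arcs in $O$ by the new empty arcs. Degrees remain even. One end of $W$ is an endpoint of $P_m$, and the other is an endpoint of $P_{m'}$. Both $P_m$ and $P_{m'}$ contain the tail of $e$. We can therefore close $W$ through that node, using the new arcs along one subpath of each. The resulting closed trail has at most $(k-1)+1+2=k+2$ arcs loading any link. Output it and delete it from $O$.

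Each step of the second kind makes two releases and removes at least $k$ request arcs from $O$. Request arcs are never added to $O$, so there are at most $N/k$ such steps. Each adds fewer than $2|\mathcal V|$ arcs, which gives the time bound. ■

### E. Step Five: Rounding One Digit at a Time

Define

$$k_j=\bigl\lceil2^{j/2}/\delta\bigr\rceil,\qquad\varepsilon_j=\sum_{i=1}^j\frac4{k_i}.$$

Then $\varepsilon_0=0$ and $\varepsilon_j\le10\delta$. For $j=J,J-1,\dots,1$, carry out the following phase.

1. Apply Lemma 4.1 with $u=2^{-j}$ and $k=k_j$.
2. Independently give each trail one of its two directions of traversal, uniformly at random. Add $u$ to arcs traversed forward, and subtract $u$ from arcs traversed backward.
3. Accept the result if item 2 has not decreased $\Phi_{\varepsilon_{j-1}}$ and has raised no load $h(e)$ by more than $\sqrt8\,2^{-j/4}\delta c(e)$. Otherwise undo item 2 and repeat it.

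Item 2 preserves conservation and makes all flows multiples of $2u$. Only odd arcs change, so flows remain nonnegative and request flows remain at most one. The final plan is therefore integral.

### F. Complexity and Performance

**Theorem 4.2 (Matching upper bound):** Assume (5). In expected polynomial time, Steps One to Five convert a fractional plan of value $\Lambda$ and congestion at most $\rho\le1$ into an integral plan of value at least $\Lambda$ and congestion at most $\rho+38\delta$.

In particular, if $\Lambda^*$ is the largest value of a congestion-free fractional plan, one can compute either of the following:

(a) an integral plan of value at least $\Lambda^*$ and congestion at most $1+38\delta$;

(b) a congestion-free integral plan of value at least $(1-38\delta)\Lambda^*$.

*Proof:* *Congestion.* Releases do not change loads, and $\sqrt8\sum_{j\ge1}2^{-j/4}<15$. By (7) and the acceptance rule, the congestion before and after every phase is at most $\rho+38\delta<2$.

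*Value.* We show that $\Phi_{\varepsilon_j}\ge\Lambda$ at the start of phase $j$. For $j=J$, this follows from Step Three.

Every odd request has $\min(x_m,1-x_m)\ge u$, so $Nu\le\psi(x)$. The releases thus lower $\sum_mx_m$ by at most $2\psi(x)/k_j$, and they raise $\psi$ by at most the same amount. Since $\varepsilon_{j-1}\le1$, the vector $\hat x$ obtained after the releases satisfies

$$\Phi_{\varepsilon_{j-1}}(\hat x)\ge\Phi_{\varepsilon_{j-1}}(x)-\frac4{k_j}\psi(x)=\Phi_{\varepsilon_j}(x)\ge\Lambda.$$

The acceptance rule preserves this inequality. After the last phase, the value is $\Phi_0\ge\Lambda$.

*Running time.* It remains to show that each attempt in a phase succeeds with constant probability. Pair each choice of directions with its complete reversal. The two outcomes have midpoint $\hat x$. By convexity, at least one of them does not decrease $\Phi_{\varepsilon_{j-1}}$. The first acceptance condition therefore holds with probability at least $1/2$.

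Fix a link $e$, and let $n_T$ count the arcs of trail $T$ that load it. The trails are arc-disjoint and each of their arcs has flow at least $u$. Hence $u\sum_Tn_T\le h(e)\le2c(e)$. The change in $h(e)$ is a sum of independent terms $\pm a_T$ with $|a_T|\le un_T$. By Lemma 4.1,

$$\sum_Ta_T^2\le u(k_j+2)\cdot2c(e)\le4\cdot2^{-j/2}c(e)/\delta.$$

Hoeffding's inequality bounds the probability of an increase greater than $\sqrt8\,2^{-j/4}\delta c(e)$ by

$$\exp\left(-\frac{8\cdot2^{-j/2}\delta^2c(e)^2}{8\cdot2^{-j/2}c(e)/\delta}\right)=e^{-\delta^3c(e)}\le\frac1{4|\mathcal E|}.$$

The second condition thus holds with probability at least $3/4$, and an attempt succeeds with probability at least $1/4$. There are $J=O(\log(|\mathcal M|/\delta))$ phases, each adding at most $|\mathcal M||\mathcal V|$ arcs. The expected running time is polynomial.

For (a), start from an optimal fractional plan. For (b), first multiply that plan by $1-38\delta$. ■

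## V. Conclusions and Future Work

The square-root rate of [1] extends to asymmetric networks when all requests are served, and to admission control when the network is capacity-symmetric. With asymmetry and admission control together, the optimal worst-case rate is $(\log|\mathcal E|/c)^{1/3}$. The upper and lower bounds agree up to a constant factor for the capacities covered by Theorem 3.4.

The separation is asymptotic. Our constants are large, and the constructed networks do not resemble street grids. It remains open whether the cube-root rate occurs on planar networks. Our algorithm also counts all requests equally and does not optimize travel time. It would be useful to know whether the same bound holds when requests carry different fares.
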